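# Low-rank perturbations of semidefinite programs without strong duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a feasible semidefinite program (SDP) of order $n$, with a finite optimal value, for which strong duality fails. Relaxing its constraint by $\epsilon I$ raises the optimal value by much more than $O(\epsilon)$. We ask how small the *rank* of a right-hand side perturbation with the same effect can be.

Let $\rho(n)$ be $n$ minus the integer nearest to $\sqrt{2n}$. If the duality gap is finite and nonzero, then the value jumps by the whole gap along some direction of rank at most $\rho(n)$. If the gap is infinite, or is zero without dual attainment, then some direction of rank at most $\rho(n+1)$ produces the fastest possible growth. All three bounds are exact for every $n\ge3$.

For finite nonzero gaps we also consider curved perturbations. The worst-case rank then drops to $\lfloor (n-1)/2\rfloor$, but only at an exponential price: along polynomial paths of degree at most $\ell\le 2^{n/2}$ it equals $n-\log_2\ell-\sqrt{2n-4\log_2\ell}+O(\log n)$.

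## 1 Introduction

We study which right-hand side perturbations expose the failure of strong duality in an SDP. Under strong duality, no perturbation raises the optimal value more than linearly. Without it, the full-rank relaxation $\epsilon I$ always does. It is natural to ask whether a perturbation of low rank, such as an error confined to a small principal submatrix, can do the same. We determine the rank that is needed in the worst case, for a feasible SDP of order $n$ with a finite optimal value.

- *Case 1: finite nonzero duality gap.* Some direction of rank at most $\rho(n)\approx n-\sqrt{2n}$ moves the value across the entire gap. There are instances in which no direction of smaller rank gives any jump at all.
- *Case 2: infinite gap, or zero gap without dual attainment.* Some direction of rank at most $\rho(n+1)$ raises the value at least as much as $\epsilon I$ does. Again the bound cannot be lowered.

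The question comes from the work of Cheung and Wolkowicz [4] on sensitivity without strong duality. Their Theorem 4.6 states that a nonzero gap forces a jump along *every* feasible direction, which would make rank one sufficient. The conclusion is valid when the perturbed problem satisfies the Slater condition [4, Proposition 4.4]. It fails in general (Example 2.5), so the choice of direction matters. They also state a Hölder estimate for zero gaps, which we do not use.

Tsuchiya, Lourenço, Muramatsu and Okuno [13, 14] describe the limiting values when both the primal and the dual are relaxed by multiples of the identity. Sekiguchi and Waki [11] perturb the coefficient matrices of singular SDPs. Pataki [8] relates positive gaps to the degree of singularity, a notion due to Sturm [12]. As far as we know, the rank of the perturbation has not been studied.

Our main tool is facial reduction [3], in the staircase form used in [6, 7, 8]. The device of adding the reducing matrices with successively larger multipliers appears in the analysis of weak infeasibility by Lourenço, Muramatsu and Tsuchiya [7]. Our extremal instances contain Khachiyan's chain of repeated squarings; see Pataki and Touzov [9] for its role in SDP.

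### 1.1 Preliminaries

We use the notation of [4]. For $C\in\mathbb S^n$, $b\in\mathbb R^m$ and a linear map $\mathcal A:\mathbb S^n\to\mathbb R^m$, let

$$v_{\rm P}:=\sup_y\{b^Ty: C-\mathcal A^*y\succeq0\},\tag{P}$$

$$v_{\rm D}:=\inf_X\{\langle C,X\rangle:\mathcal A(X)=b,\ X\succeq0\},\tag{D}$$

$$\mathrm{val}_{\rm P}(S):=\sup_y\{b^Ty: C-\mathcal A^*y\succeq S\}.$$

We call $n$ the *order* of (P), and use the conventions $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. *Strong duality* means that $v_{\rm P}=v_{\rm D}$ and $v_{\rm D}$ is attained. The spectral norm is $\|\cdot\|_2$, and $\Pi_W$ is the orthogonal projection onto a subspace $W$.

**Assumption 1.1** *The SDP (P) is feasible and $v_{\rm P}$ is finite.*

A *path of degree at most $\ell$* is a polynomial $S(\epsilon)=\epsilon S_1+\dots+\epsilon^\ell S_\ell$ with coefficients in $\mathbb S^n$. Its *rank* is $\max_\epsilon\operatorname{rank}S(\epsilon)$. A *direction* $S$ is identified with the path $\epsilon S$. We say that a path

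- *closes the gap* if $\mathrm{val}_{\rm P}(S(\epsilon))\to v_{\rm D}$ as $\epsilon\downarrow0$;
- *misses the gap* if $\limsup_{\epsilon\downarrow0}\mathrm{val}_{\rm P}(S(\epsilon))\le v_{\rm P}$.

Define
$$\rho(n):=n-\left\lfloor\sqrt{2n}+\tfrac12\right\rfloor .$$
For $n\ge3$, under Assumption 1.1 and the failure of strong duality, we show that the worst case of the least rank of a direction $S$ is

$$\begin{cases}\rho(n)&\text{to close the gap, if }v_{\rm P}<v_{\rm D}<+\infty;\\ \rho(n+1)&\text{to close the gap, if }v_{\rm D}=+\infty;\\ \rho(n+1)&\text{to have }\mathrm{val}_{\rm P}(\epsilon S)\ge\mathrm{val}_{\rm P}(-\epsilon I)\text{ for small }\epsilon>0,\text{ if }v_{\rm P}=v_{\rm D}.\end{cases}\tag{1.1}$$

(See Theorems 4.2 and 4.8.)

**Remark 1.2** *The failure of strong duality is what makes a saving in rank possible. The SDP $\sup\{y:-yI\succeq0\}$ satisfies strong duality and has $\mathrm{val}_{\rm P}(S)=-\lambda_{\max}(S)$. Only perturbations of rank $n$ raise its value.*

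### 1.2 Main Contributions

The first contribution is (1.1). Its upper bounds need no regularity assumption, and its lower bounds allow arbitrary symmetric perturbations. For finite nonzero gaps we prove three further results.

- If (D) has degree of singularity at most $d$ and $n\ge(d+1)(d+2)/2$, then the exact worst-case rank is $\lfloor dn/(d+1)-d/2\rfloor$ (Theorem 4.3). Bounding the degree of singularity of (P) gives no improvement.
- Computing the least rank for a given instance is NP-hard, even when both degrees of singularity equal one (Proposition 4.4).
- Rank can be traded against the degree of a path (Theorem 4.5 and Corollary 4.6). Each doubling of the degree saves at most about one unit of rank. The optimal rank $\lfloor(n-1)/2\rfloor$ is reached only at degree $2^{n/2+O(\log n)}$.

### 1.3 Outline

Section 2 collects background and two examples. Section 3 constructs the instances behind the lower bounds. Section 4 contains the upper bounds and the main theorems.

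## 2 Asymptotics and Facial Reduction

### 2.1 Limits of the optimal value

The following facts are standard.

**Lemma 2.1** *Suppose that Assumption 1.1 holds.*

1. *If $\|S\|_2\le\epsilon$, then $\mathrm{val}_{\rm P}(S)\le\mathrm{val}_{\rm P}(-\epsilon I)$. Moreover, $\mathrm{val}_{\rm P}(-\epsilon I)$ decreases to $v_{\rm D}$ as $\epsilon\downarrow0$.*
2. *Strong duality holds if, and only if, $\mathrm{val}_{\rm P}(-\epsilon I)\le v_{\rm P}+\kappa\epsilon$ for some $\kappa$ and all small $\epsilon>0$. In that case such a bound holds for all $\epsilon>0$.*

**Proof.** The first inequality follows from $S\succeq-\epsilon I$. The problem perturbed by $-\epsilon I$ satisfies the Slater condition. Hence $\mathrm{val}_{\rm P}(-\epsilon I)$ is the infimum of $\langle C,X\rangle+\epsilon\operatorname{tr}X$ over the feasible set of (D), and the infimum is attained if that set is nonempty. This gives Item 1, and the necessity in Item 2 for all $\epsilon>0$.

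Conversely, assume the linear bound. Since $\langle C,X\rangle\ge v_{\rm P}$, the minimizers have trace at most $\kappa$. Any of their limit points is feasible for (D) with value $v_{\rm P}$. $\square$

### 2.2 Facial reduction of the dual

Given an orthogonal decomposition $\mathbb R^n=E_0\oplus E_1\oplus\dots\oplus E_d$, write $M_{ik}$ for the blocks of $M\in\mathbb S^n$. We require
$$s_i:=\dim E_i\ge1\quad(1\le i\le d),\qquad\text{and put}\quad s:=s_1+\dots+s_d .$$
Matrices $V_1,\dots,V_d$ form a *staircase* if, for every $j$,
$$(V_j)_{jj}\succ0,\qquad (V_j)_{ik}=0\ \text{ whenever } i,k\le j\text{ and }(i,k)\ne(j,j).\tag{2.1}$$
The numbering is the reverse of the order in which facial reduction finds the matrices.

**Proposition 2.2** ([3, 6, 8]) *Suppose that $v_{\rm D}$ is finite. Then there are a decomposition as above and a staircase $V_j=-\mathcal A^*y^{(j)}$ with $b^Ty^{(j)}=0$ such that some feasible $X$ of (D) has range $E_0$, and every feasible $X$ has range contained in $E_0$. Moreover, there is $y^{(0)}$ such that $V_0:=C-\mathcal A^*y^{(0)}$ satisfies*
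$$(V_0)_{00}\succeq0,\qquad b^Ty^{(0)}=v_{\rm D}.$$

The last statement is strong duality for (D) restricted to $E_0$, where the Slater condition holds. The least possible $d$ is the *degree of singularity* of (D). A nonzero gap forces $d\ge1$.

**Lemma 2.3** *Let $V_1,\dots,V_d$ be a staircase, let $W\subseteq E_0$ be a subspace, and let $0\le L\le d$. If $M$ is positive definite on $W\oplus E_1\oplus\dots\oplus E_L$, then there are $t_{L+1},\dots,t_d>0$ such that $M+\sum_{j>L}t_jV_j$ is positive definite on $W\oplus E_1\oplus\dots\oplus E_d$.*

**Proof.** Choose $t_{L+1},\dots,t_d$ in this order. On $W\oplus E_1\oplus\dots\oplus E_j$, adding $t_jV_j$ changes only the last diagonal block. For large $t_j$ the corresponding Schur complement is positive definite. $\square$

### 2.3 A counting function

Since every $s_i\ge1$, we have
$$\sum_{i=1}^d i\,s_i\le 1+2+\dots+s=\frac{s(s+1)}2.\tag{2.2}$$

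**Lemma 2.4** *For $n\ge1$,*
$$\rho(n)=\max_{u\in\mathbb Z_{\ge0}}\ \min\left\{\frac{u(u+1)}2,\ n-1-u\right\}.$$

**Proof.** The integer $p=\lfloor\sqrt{2n}+\frac12\rfloor$ satisfies $p(p-1)/2<n\le p(p+1)/2$. For $u\ge p-1$, the second term is at most $n-p$. For $u\le p-2$, the first term is at most $p(p-1)/2-(p-1)\le n-p$. At $u=p-1$, both terms are at least $n-p$. $\square$

### 2.4 Examples

**Example 2.5 (a feasible direction that misses the gap.)** Ramana's example [10], which is Example 2.9 of [4] with $\alpha=1$, is
$$\sup_y\left\{y_2:\begin{bmatrix}1-y_2&0&0\\0&-y_1&-y_2\\0&-y_2&0\end{bmatrix}\succeq0\right\},\qquad v_{\rm P}=0,\quad v_{\rm D}=1 .$$
The direction $-e_3e_3^T$ closes the gap. The direction $-e_1e_1^T$ is also feasible, but the zero diagonal entry still forces $y_2=0$, so the value stays at $0$. Thus [4, Theorem 4.6] needs an additional hypothesis. In its proof, equation (4.3) replaces membership in a face by semidefiniteness of a compression, and this drops linear equations.

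**Example 2.6 (a path that beats every direction.)** Maximize $t_0$ subject to
$$\begin{bmatrix}0&0&0&t_0&0\\0&0&0&0&t_0\\0&0&0&0&t_1\\t_0&0&0&1+t_1&0\\0&t_0&t_1&0&1+t_2\end{bmatrix}\oplus[\,1-t_0\,]\succeq0 .$$
Here $v_{\rm P}=0$ and $v_{\rm D}=1$. To keep $t_0$ near $1$ under a perturbation of size $\epsilon$, we need $t_1$ of order at least $1/\epsilon$. The vector $(t_0,t_1)$ in the fifth column then turns as $\epsilon\downarrow0$, so no fixed line contains it. Proposition 3.2 shows that every direction of rank below $3=\rho(6)$ misses the gap.

On the other hand, the rank two path
$$S(\epsilon)=-\epsilon e_1e_1^T-\epsilon(\epsilon e_2+e_3)(\epsilon e_2+e_3)^T$$
turns with this vector. It closes the gap, with $t=(1,\epsilon^{-1},\epsilon^{-3})$.

## 3 Perturbations that miss the gap

We now generalize Example 2.6. A *pattern of depth $d\ge1$* consists of

- a set $\mathcal N$ of $s$ *nodes*, each with a *level* $\lambda(a)\in\{1,\dots,d\}$;
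- a set $\mathcal E$ of $r$ *pairs* $(a,j)$, with $a\in\mathcal N$ and $0\le j<\lambda(a)$.

For each $i=1,\dots,d$, we require $\mathcal E$ to contain a pair $(a,i-1)$ with $\lambda(a)=i$. We fix one such pair and call it the $i$-th *link*. The pattern is *$L$-separated* if every node that occurs in more than one pair occurs only in pairs $(a,j)$ with $j\ge L$. Every pattern is $0$-separated.

For $t=(t_0,\dots,t_d)$, let $V(t)$ be the symmetric matrix indexed by $\mathcal E\cup\mathcal N$ with
$$V(t)_{a,a}=t_{\lambda(a)},\qquad V(t)_{a,(a,j)}=V(t)_{(a,j),a}=t_j,$$
and all other entries zero. Put $J:=0_r\oplus I_s$.

The coefficient matrices of $t_1,\dots,t_d$ form a staircase, with $E_0$ spanned by the pairs and $E_i$ by the nodes of level $i$. By Lemma 2.3,
$$\text{for all }\epsilon>0\text{ and }t_0\in\mathbb R\text{ there are }t_1,\dots,t_d>0\text{ with }V(t)+\epsilon I\succ0.\tag{3.1}$$

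### 3.1 A technical lemma

The links force the variables $t_j$ to grow at very different rates. A singular perturbation of the zero block would impose a linear relation among them.

**Lemma 3.1** *Let $S(\epsilon)$ be a path in $\mathbb S^{r+s}$ of degree at most $\ell$. Assume that either $\ell=1$, or the pattern is $L$-separated and $(r-1)\ell<2^L$. Suppose that there are $c_0>0$, a sequence $\epsilon\downarrow0$, and vectors $t=t(\epsilon)$ with*
$$t_0\ge c_0,\qquad J+V(t)\succeq S(\epsilon).$$
*Then the path has rank at least $r$.*

**Proof.** All estimates are for small $\epsilon$ in the sequence, and $c$ denotes positive constants independent of $\epsilon$. The $2\times2$ principal minor on the $i$-th link and its node gives
$$(t_{i-1}+O(\epsilon))^2\le O(\epsilon)\,\big(1+t_i+O(\epsilon)\big),$$
where both factors on the right are nonnegative. Starting from $t_0\ge c_0$, induction yields $t_i\ge c\,t_{i-1}^2/\epsilon$. Hence
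$$t_i\ge c\,\epsilon^{1-2^i},\qquad t_i/t_{i-1}\ge c\,\epsilon^{-2^{i-1}}\qquad(1\le i\le d).\tag{3.2}$$

Suppose that the rank is less than $r$. Then the $\mathcal E\times\mathcal E$ block of $S(\epsilon)$ is singular for all $\epsilon$. By Cramer's rule it has a nonzero polynomial null vector $w(\epsilon)$ of degree at most $\delta:=(r-1)\ell$. If $\ell=1$, we instead take $w$ constant and put $\delta=L=0$. In both cases $\delta<2^L$. After dividing by a power of $\epsilon$, we may assume that $w(0)\ne0$.

Extend $w$ by zeros. The positive semidefinite matrix $J+V(t)-S(\epsilon)$ has quadratic form zero at $w$, so it annihilates $w$. The row of a node $a$ therefore gives
$$\sum_{j:\,(a,j)\in\mathcal E}t_j\,w_{(a,j)}(\epsilon)=O(\epsilon).\tag{3.3}$$
Choose $a$ such that $w_{(a,j')}(0)\ne0$ for some $j'$. Let $j$ be the largest index with $w_{(a,j)}\not\equiv0$.

If $j$ is the only such index, then the left side of (3.3) is bounded away from zero, a contradiction.

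Otherwise $j\ge L+1$, by separation. The term with index $j$ has absolute value at least $c\,t_j\epsilon^\delta$, and the other terms are $O(t_{j-1})$. By (3.2),
$$t_j\epsilon^\delta/t_{j-1}\ge c\,\epsilon^{\delta-2^L}\to\infty .$$
Since $t_{j-1}\ge c$, the left side of (3.3) is unbounded, again a contradiction. $\square$

### 3.2 Extremal instances

Each pattern gives three SDPs of the form (P):

$$\sup\{t_0:(J+V(t))\oplus[\,1-t_0\,]\succeq0\},\tag{3.4}$$

$$\sup\{t_0:J+V(t)\succeq0\},\tag{3.5}$$

$$\sup\{t_0:V(t_0,\dots,t_{d-1},1)\succeq0\}.\tag{3.6}$$

The first has order $r+s+1$, and the other two have order $r+s$.

**Proposition 3.2** *All three SDPs are feasible and have $v_{\rm P}=0$.*

1. *For (3.4) we have $v_{\rm D}=1$. Its degree of singularity is one, and that of its dual is at most $d$. Every direction of rank less than $r$ misses the gap. If the pattern is $L$-separated and $(r-1)\ell<2^L$, then so does every path of degree at most $\ell$ and rank less than $r$.*
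2. *For (3.5) we have $v_{\rm D}=+\infty$, and every direction of rank less than $r$ misses the gap.*
3. *For (3.6), $v_{\rm D}=0$ is unattained. For every $S$ of rank less than $r$ there is $\kappa$ such that $\mathrm{val}_{\rm P}(\epsilon S)\le\kappa\epsilon$ for all small $\epsilon>0$.*

**Proof.** The origin is feasible, and the first link forces $t_0=0$. So $v_{\rm P}=0$.

*Item 1.* By (3.1) and Lemma 2.1, $v_{\rm D}\ge1$. The matrix $X=I_r\oplus0_s\oplus[1]$ has inner product $1-t_0$ with the slack for every $t$. So it is dual feasible with value $1$, and $v_{\rm D}=1$. Together with the staircase of coefficient matrices, this $X$ shows that $d$ steps reduce the dual.

The matrix $I_r\oplus0$ is orthogonal to every slack, and the slack at $t=0$ is $0_r\oplus I$. So one step reduces the primal. The remaining claims follow from Lemma 3.1, applied to the leading principal submatrix of order $r+s$.

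*Item 2.* By (3.1), $\mathrm{val}_{\rm P}(-\epsilon I)=+\infty$. Now apply Lemmas 2.1 and 3.1.

*Item 3.* Under the perturbation $-\epsilon I$, the links give $t_{i-1}^2\le\epsilon(t_i+\epsilon)$, where $t_d=1$. Hence $\mathrm{val}_{\rm P}(-\epsilon I)\to0$, and $v_{\rm D}=0$.

For any $M$, (3.1) provides $t$ with $t_0=M$, $t_d>0$ and $V(t)+I\succ0$. Dividing by $t_d$ shows that $\mathrm{val}_{\rm P}(-\epsilon I)\ge M\epsilon$ at $\epsilon=1/t_d$. By Lemma 2.1, strong duality fails.

Finally, suppose that $V(t)\succeq\epsilon S$ along a sequence with $t_0/\epsilon\to+\infty$. Then $J+V(t/t_0)\succeq(\epsilon/t_0)S$, and Lemma 3.1 gives $\operatorname{rank}S\ge r$. $\square$

**Lemma 3.3** *Let $n\ge3$, and let $L$ be an integer with $0\le L\le(n-1)/2$. There is an $L$-separated pattern with $r=L+\rho(n-2L)$ and $r+s+1=n$.*

**Proof.** Put $N=n-2L$. Let $u\ge0$ be the least integer with $u(u+1)/2\ge\rho(N)$. Minimality gives $u\le\rho(N)$. The maximizer in Lemma 2.4 is at least $u$, so $u+\rho(N)\le N-1$.

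Put $d=L+u$, which is positive because $n\ge3$. Take nodes $1,\dots,d$ with $\lambda(i)=i$, and the $d$ links $(i,i-1)$. There are $u(u-1)/2$ further pairs $(i,j)$ with $L\le j\le i-2$. Add $\rho(N)-u$ of them. The pattern is $L$-separated, $r=L+\rho(N)$, and $r+d+1\le n$. Add nodes of level $d$, with no pairs, until $r+s+1=n$. $\square$

## 4 Main results

### 4.1 Case 1: finite nonzero duality gap

We first give two ways of closing the gap. The first relaxes all of $E_0$ except for one dimension. The second relaxes only those vectors of $E_0$ that occur in the off-diagonal blocks.

**Proposition 4.1** *Suppose that Assumption 1.1 holds and $v_{\rm P}<v_{\rm D}<+\infty$. Take $V_0,\dots,V_d$ as in Proposition 2.2.*

1. *There is $T\succeq0$ of rank at most $n-1-s$ such that $\mathrm{val}_{\rm P}(-\epsilon T)\ge v_{\rm D}$ for all $\epsilon>0$.*
2. *For each integer $L$ with $0\le L\le d$ there is a path $T(\epsilon)$, positive semidefinite for $\epsilon>0$, of degree at most $2^{L+1}-1$ and rank at most*
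$$s+\sum_{i>L}(i-L-1)\,s_i,\tag{4.1}$$
*such that $\mathrm{val}_{\rm P}(-T(\epsilon))\ge v_{\rm D}$ for all small $\epsilon>0$.*

*By Lemma 2.1, both perturbations close the gap.*

**Proof.** *Item 1.* Let $\hat Z=C-\mathcal A^*\hat y\succeq0$, and let $X$ be feasible for (D). Then $\langle\hat Z,X\rangle\ge v_{\rm D}-v_{\rm P}>0$. Since $X$ has range in $E_0$, we get $\hat Z_{00}\ne0$. Let $T$ be the projection onto the kernel of $\hat Z_{00}$ in $E_0$. Its rank is at most $n-s-1$.

For $\theta\in(0,1)$, the matrix $(1-\theta)V_0+\theta\hat Z+\epsilon T$ is positive definite on $E_0$. By Lemma 2.3, adding multiples of $V_1,\dots,V_d$ makes it positive definite. This does not change the objective, so
$$\mathrm{val}_{\rm P}(-\epsilon T)\ge(1-\theta)v_{\rm D}+\theta\,b^T\hat y .$$
Now let $\theta\downarrow0$.

*Item 2.* Let $\epsilon\in(0,1)$. For $0\le j\le L+1$ put $t_j:=\epsilon^{1-2^j}$, so that $t_0=1$ and $t_j=t_{j-1}^2/\epsilon$. Define
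$$M:=\sum_{j=0}^Lt_jV_j,\qquad G:=E_1\oplus\dots\oplus E_L,\qquad \bar\imath:=\min\{i,L+1\}.$$
By (2.1), $M_{00}=(V_0)_{00}\succeq0$ and
$$B_i:=M_{0i}=\sum_{j<\bar\imath}t_j(V_j)_{0i}\qquad(1\le i\le d).$$

For $1\le i\le k\le L$, the block $M_{ik}$ is $O(t_{k-1})$, apart from the term $t_k(V_k)_{kk}$ when $i=k$. Also $t_{k-1}/\sqrt{t_it_k}\le\sqrt\epsilon$. So the compression $M_G$ of $M$ to $G$, scaled on both sides by $\operatorname{diag}(t_i^{-1/2}I)$, converges to $\operatorname{diag}((V_i)_{ii})\succ0$. Hence there is $\kappa>0$ such that
$$M_G\succeq\frac2\kappa\operatorname{diag}(t_1I,\dots,t_LI)\quad\text{for all small }\epsilon.\tag{4.2}$$
(If $L=0$, take $\kappa=1$.) Define the following matrix on $E_0$, and extend it by zero:
$$T(\epsilon):=\kappa\sum_{i=1}^d t_{\bar\imath}^{-1}B_iB_i^T+\epsilon\sum_{L<j<i\le d}(V_j)_{0i}(V_j)_{0i}^T .$$
For $j,j'<\bar\imath$, the product $t_jt_{j'}/t_{\bar\imath}$ is a power of $\epsilon$ with exponent between $1$ and $2^{L+1}-1$. So $T$ is a path of the stated degree. Each summand with index $i$ has rank at most $s_i$, which gives (4.1).

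Fix a small $\epsilon$, and let $W$ be the range of $T(\epsilon)$. Let $\widetilde M$ be $M$ with its block $M_{00}$ replaced by $T(\epsilon)$. Consider $\widetilde M$ on $E_0\oplus G$. By (4.2), the Schur complement of $M_G$ is at least
$$T(\epsilon)-\frac\kappa2\sum_{i\le L}t_i^{-1}B_iB_i^T\succeq\tfrac12T(\epsilon).$$
So $\widetilde M$ is positive definite on $W\oplus G$. By Lemma 2.3, some matrix $\widetilde M+\sum_{j>L}t_j'V_j$ is positive definite on $W\oplus E_1\oplus\dots\oplus E_d$.

The block $(0,i)$ of this matrix is $B_i+\sum_{L<j<i}t_j'(V_j)_{0i}$, whose range lies in $W$. The matrix therefore annihilates $E_0\cap W^\perp$, and is positive semidefinite. Adding back $M_{00}$ gives
$$V_0+\sum_{j=1}^Lt_jV_j+\sum_{j>L}t_j'V_j+T(\epsilon)\succeq0 .$$
This is a feasible slack of the perturbed problem, with objective value $b^Ty^{(0)}=v_{\rm D}$. $\square$

**Theorem 4.2** *Let $n\ge3$.*

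1. *If (P) has order $n$, satisfies Assumption 1.1 and has $v_{\rm P}<v_{\rm D}<+\infty$, then there is $T\succeq0$ with $\operatorname{rank}T\le\rho(n)$ such that the direction $-T$ closes the gap.*
2. *There is an SDP of order $n$, with gap $1$ and degree of singularity one, for which every direction of rank less than $\rho(n)$ misses the gap.*

**Proof.** For $L=0$, the path in Proposition 4.1 is a direction of rank at most $\sum_i is_i$. By (2.2) and Lemma 2.4, the better of the two directions in that proposition has rank at most
$$\min\{s(s+1)/2,\ n-1-s\}\le\rho(n).$$
Item 2 follows from Proposition 3.2 and Lemma 3.3 with $L=0$. $\square$

The degree of singularity of the *dual* does lower the rank.

**Theorem 4.3** *Let $d\ge1$ and $n\ge(d+1)(d+2)/2$. Among SDPs whose dual has degree of singularity at most $d$, both items of Theorem 4.2 hold with $\rho(n)$ replaced by*
$$k:=\left\lfloor\frac{dn}{d+1}-\frac d2\right\rfloor .$$

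**Proof.** Put $g(e):=en/(e+1)-e/2$. Then $g(e)-g(e-1)=n/(e(e+1))-1/2\ge0$ for $1\le e\le d$.

Let $e\le d$ be the degree of singularity of (D). Since all $s_i\ge1$, we have $\sum_i is_i\le es-e(e-1)/2$. The smaller rank $k'$ in Proposition 4.1, with $L=0$, thus satisfies
$$(e+1)k'\le e(n-1-s)+es-\frac{e(e-1)}2=(e+1)g(e).$$
Hence $k'\le k$.

For the lower bound, put $q:=n-d-k$. The bound on $n$ gives $k\ge d(d+1)/2$. The inequality $k\le g(d)$ is equivalent to $k\le d(d-1)/2+qd$, so $q\ge1$.

Take one node on each of the levels $1,\dots,d-1$, and $q$ nodes on level $d$. These nodes admit $d(d-1)/2+qd$ pairs. Select $k$ of them, including $d$ links. Then $r=k$ and $r+s+1=n$, and Proposition 3.2 applies to (3.4). $\square$

A facial reduction sequence yields explicit directions within these bounds. Finding the least rank for a given instance is harder.

**Proposition 4.4** *Let $B(y)=\sum_{i=0}^py_iB_i$, where the $B_i$ are matrices of a common size and $B_0\notin\operatorname{span}\{B_1,\dots,B_p\}$. The SDP*
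$$\sup_{y,t}\left\{y_0:\begin{bmatrix}0&B(y)\\B(y)^T&(1+t)I\end{bmatrix}\oplus[\,1-y_0\,]\succeq0\right\}$$
*has gap $1$, and both degrees of singularity equal one. The least rank of a direction that closes the gap is $\min\{\operatorname{rank}B(y):y_0=1\}$. In particular, computing this least rank is NP-hard.*

**Proof.** Feasibility forces $B(y)=0$, so $v_{\rm P}=0$. If $y_0=1$, then the direction $-(B(y)B(y)^T\oplus0)$ gives the value $1$, with $t=1/\epsilon$. The claims on $v_{\rm D}$ and on the degrees of singularity now follow as in Proposition 3.2.

Conversely, suppose that $S$ does not miss the gap. Let $\Pi$ be the projection onto the kernel of the block of $S$ that lies over the zero block. Along a sequence $\epsilon\downarrow0$ there are feasible points with $y_0$ bounded below by a positive constant, and semidefiniteness gives $\Pi B(y)=O(\epsilon)$. The affine space $\{\Pi B(y):y_0=1\}$ is closed, so it contains $0$. For the corresponding $y$ we have $\operatorname{rank}B(y)\le\operatorname{rank}S$.

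For diagonal $B_i$, the minimum asks for a sparsest vector in an affine subspace. This problem is NP-hard [5, Problem MP5]. $\square$

### 4.2 Case 1, continued: curved perturbations

Put $L_{\max}:=\lfloor(n-1)/2\rfloor$ and
$$f(L):=L+\rho(n-2L)\qquad(L=0,1,\dots,L_{\max}).$$
Thus $f(0)=\rho(n)$ and $f(L_{\max})=L_{\max}$.

**Theorem 4.5** *Let $n\ge3$, and let $L$ be an integer with $0\le L\le L_{\max}$.*

1. *If (P) has order $n$, satisfies Assumption 1.1 and has $v_{\rm P}<v_{\rm D}<+\infty$, then some path of degree at most $2^{L+1}-1$ and rank at most $f(L)$ closes the gap.*
2. *There is an SDP of order $n$ with gap $1$ for which every path of degree at most $2^L/n$ and rank less than $f(L)$ misses the gap.*
3. *There is an SDP of order $n$ with gap $1$ such that $\mathrm{val}_{\rm P}(S)\le v_{\rm P}+\|S\|_2$ for every $S$ of rank less than $L_{\max}$.*

**Proof.** *Item 1.* Apply Item 2 of Proposition 4.1 with $\min\{L,d\}$ in place of $L$. If $s\le L$, then $d\le L$, and (4.1) equals $s\le f(L)$.

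Otherwise put $u:=s-L$. If $d\le L$, the sum in (4.1) is empty. If $d>L$, then $\sum_{i>L}s_i\le u$, so the sum is at most $0+1+\dots+(u-1)$. In both cases (4.1) is at most $L+u(u+1)/2$. Item 1 of Proposition 4.1 offers rank at most
$$n-1-s=L+(n-2L)-1-u .$$
By Lemma 2.4, the smaller of these two bounds is at most $f(L)$.

*Item 2.* Combine Lemma 3.3 with Proposition 3.2, noting that $r-1<n$.

*Item 3.* Use (3.4) for the following pattern of depth one. It has $r=L_{\max}$ nodes $a$, each in the pair $(a,0)$, and one further node if $n$ is even.

If $\operatorname{rank}S<r$, then the $\mathcal E\times\mathcal E$ block of $S$ has a unit null vector $w$, which we extend by zeros. Let $Z(t)$ be the matrix in (3.4). If $Z(t)\succeq S$, then $Z(t)w=Sw$. Hence $|t_0|=\|Z(t)w\|_2\le\|S\|_2$. $\square$

Let $k(n,\ell)$ be the least $k$ such that every SDP of order $n$ satisfying Assumption 1.1, with a finite nonzero gap, has a gap-closing path of degree at most $\ell$ and rank at most $k$.

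**Corollary 4.6** *Uniformly for $n\ge3$ and $1\le\ell\le2^{n/2}$,*
$$k(n,\ell)=n-\log_2\ell-\sqrt{2n-4\log_2\ell}+O(\log n).$$
*Moreover, $k(n,\ell)=L_{\max}$ for $\ell\ge2^{\lfloor(n+1)/2\rfloor}-1$. If $n\ge8$ and $1\le\ell\le2^{\lfloor n/2\rfloor-4}/n$, then $k(n,\ell)>L_{\max}$.*

**Proof.** Theorem 4.5 gives $f(L^+)\le k(n,\ell)\le f(L^-)$, where
$$L^-=\min\{\lfloor\log_2(\ell+1)\rfloor-1,\ L_{\max}\},\qquad L^+=\min\{\lceil\log_2(n\ell)\rceil,\ L_{\max}\}.$$
For $\ell\le2^{n/2}$, both numbers are within $\log_2n+2$ of $\log_2\ell$. The function $F(x)=n-x-\sqrt{2n-4x}$ satisfies
$$|f(L)-F(L)|\le\tfrac12,\qquad |F(x)-F(x')|\le|x-x'|+2\sqrt{|x-x'|}.$$
This proves the first claim. The second follows from Items 1 and 3 of Theorem 4.5 with $L=L_{\max}$. The third follows from Item 2 with $L=\lfloor n/2\rfloor-4$, since $\rho(8)=4$ and $\rho(9)=5$. $\square$

### 4.3 Case 2: infinite gap, or zero gap without dual attainment

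When the gap is zero, the low-rank direction must preserve a rate of growth, and arbitrarily large multipliers are no longer available. We instead extract a staircase from the Puiseux expansion of a nearly optimal solution, and discard all other terms but one. Discarding terms can destroy semidefiniteness. We restore it by reweighting the remaining terms so that the diagonal blocks dominate, an idea related to the use of diagonal dominance for tropical spectrahedra [1].

We use two facts from semialgebraic geometry. A semialgebraic family of nonempty sets has a semialgebraic selection [15, Chapter 6]. A semialgebraic function on $(0,\epsilon_0)$ has a convergent Puiseux expansion near $0$, with finitely many negative exponents [2, Chapter 3].

**Proposition 4.7** *Suppose that Assumption 1.1 holds. Let $y(\epsilon)$ be a semialgebraic curve such that, for small $\epsilon>0$,*
$$C-\mathcal A^*y(\epsilon)\succeq-\epsilon I,\qquad b^Ty(\epsilon)-v_{\rm P}=c\,\epsilon^\gamma(1+o(1)),$$
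*where $c>0$ and $\gamma<1$. Then there are $c'>0$ and $T\succeq0$, with $\operatorname{rank}T\le\rho(n+1)$, such that $\mathrm{val}_{\rm P}(-\epsilon T)\ge v_{\rm P}+c'\epsilon^\gamma$ for all small $\epsilon>0$.*

**Proof.** Expand $y(\epsilon)=\sum_q\epsilon^qy_q$. Put $\tau_0=1$, and $\tau_q=0$ for $q\ne0$. Then
$$Z(\epsilon):=C-\mathcal A^*y(\epsilon)=\sum_q\epsilon^qZ_q,\qquad Z_q=\tau_qC-\mathcal A^*y_q .$$
The numbers $c_q:=b^Ty_q-\tau_qv_{\rm P}$ vanish for $q<\gamma$, and $c_\gamma=c$.

*Step 1: the decomposition.* For $q\le1$, let
$$H_q:=\{x\in\mathbb R^n:x^T(Z(\epsilon)+\epsilon I)x=O(\epsilon^q)\}.$$
These are nested subspaces, because $Z(\epsilon)+\epsilon I\succeq0$. Hence the leading exponents of the series $x^T(Z(\epsilon)+\epsilon I)x$, over all $x$, take only finitely many values below $1$. Call them $a_1>\dots>a_d$, and put $a_0:=1$.

Let $E_0:=H_1$ and $E_j:=H_{a_j}\cap H_{a_{j-1}}^\perp$. These spaces decompose $\mathbb R^n$, and $E_j\ne\{0\}$ for $j\ge1$. A nonzero $x\in E_j$ has leading exponent $a_j<1$ and a positive leading coefficient. Therefore
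$$(Z_{a_j})_{jj}\succ0\qquad(1\le j\le d).\tag{4.3}$$
Put $\mu_{ik}:=(a_i+a_k)/2\le1$. The Cauchy–Schwarz inequality gives $Z(\epsilon)_{ik}=O(\epsilon^{\mu_{ik}})$, that is,
$$(Z_q)_{ik}=0\quad\text{for }q<\mu_{ik}.\tag{4.4}$$

*Step 2: the subspace.* Let $\Gamma$ be the set $\{a_1,\dots,a_d,\gamma\}$. Let $W\subseteq E_0$ be the sum of the ranges of the blocks $(Z_q)_{0i}$, over $q\in\Gamma$ and $1\le i\le d$.

By (4.4), such a block is nonzero only if $q\ge(1+a_i)/2>a_i$. This leaves at most the $i$ values $a_1,\dots,a_{i-1},\gamma$. By (2.2) and Lemma 2.4,
$$\dim W\le\min\Big\{\sum_i is_i,\ n-s\Big\}\le\rho(n+1).$$

*Step 3: reweighting.* For $K>1$, put
$$\omega(q):=\epsilon^qK^{q^2},\qquad Z'(\epsilon):=\sum_{q\in\Gamma}\omega(q)Z_q .$$
We claim that $Z'(\epsilon)+K\epsilon\,\Pi_W\succeq0$ for a large fixed $K$ and all small $\epsilon$.

Every $q\in\Gamma$ is less than $1$, so $Z'_{00}=0$ by (4.4). Thus $Z'+K\epsilon\Pi_W$ annihilates $E_0\cap W^\perp$. It suffices to consider it on $W\oplus E_1\oplus\dots\oplus E_d$.

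Divide its block $(i,k)$ by $\sqrt{\omega(a_i)\omega(a_k)}$, which is a congruence. Since $\omega(a_0)=K\epsilon$, the first diagonal block becomes the identity on $W$. By (4.4), as $\epsilon\downarrow0$, every other block $(i,k)$ converges to
$$K^{-(a_i-a_k)^2/4}\,(Z_{\mu_{ik}})_{ik}\quad\text{if }\mu_{ik}\in\Gamma,\qquad\text{and to }0\text{ otherwise.}$$
The diagonal blocks of the limit are independent of $K$, and are positive definite by (4.3). The off-diagonal blocks tend to zero as $K\to\infty$. So the limit is positive definite for large $K$, which proves the claim.

*Step 4: the objective.* Fix such a $K$. Put $T:=K\Pi_W$ and $y':=\sum_{q\in\Gamma}\omega(q)y_q$. We have
$$\sum_{q\in\Gamma}\omega(q)c_q=cK^{\gamma^2}\epsilon^\gamma(1+o(1)).\tag{4.5}$$

If $0\in\Gamma$, then $Z'=C-\mathcal A^*y'$, because $\omega(0)=1$. So $y'$ is feasible for the perturbation $-\epsilon T$, and $b^Ty'-v_{\rm P}$ equals (4.5).

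If $0\notin\Gamma$, then $Z'=-\mathcal A^*y'$ and $b^Ty'$ equals (4.5). Choose $\hat y$ feasible for (P) with $b^T\hat y\ge v_{\rm P}-\epsilon$. Then $\hat y+y'$ is feasible for the perturbation $-\epsilon T$, and the loss $\epsilon$ is $o(\epsilon^\gamma)$. $\square$

**Theorem 4.8** *Let $n\ge2$, and suppose that (P) has order $n$ and satisfies Assumption 1.1.*

1. *If $v_{\rm D}=+\infty$, then there is $T\succeq0$ with $\operatorname{rank}T\le\rho(n+1)$ such that $\mathrm{val}_{\rm P}(-\epsilon T)=+\infty$ for all $\epsilon>0$.*
2. *If $v_{\rm P}=v_{\rm D}$ and $v_{\rm D}$ is unattained, then there is $T\succeq0$ with $\operatorname{rank}T\le\rho(n+1)$ such that*
$$\mathrm{val}_{\rm P}(-\epsilon T)\ge\max_{\|S\|_2\le\epsilon}\mathrm{val}_{\rm P}(S)\quad\text{for all small }\epsilon>0 .$$

*Both bounds are exact. There is an instance of the first kind in which every direction of rank less than $\rho(n+1)$ misses the gap. There is an instance of the second kind in which the value grows at most linearly along each such direction.*

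**Proof.** *Item 1.* By Lemma 2.1, $\mathrm{val}_{\rm P}(-\epsilon I)=+\infty$. Select a semialgebraic curve $y(\epsilon)$, feasible for the perturbation $-\epsilon I$, with $b^Ty(\epsilon)\ge v_{\rm P}+1/\epsilon$. Proposition 4.7 applies with $\gamma\le-1$, so $\mathrm{val}_{\rm P}(-\epsilon T)\to+\infty$ as $\epsilon\downarrow0$. This function of $\epsilon$ is nondecreasing, so it is identically $+\infty$.

*Item 2.* The function $h(\epsilon):=\mathrm{val}_{\rm P}(-\epsilon I)-v_{\rm P}$ is finite and semialgebraic. By Lemma 2.1 it is positive, tends to zero, and is not $O(\epsilon)$. Select a semialgebraic curve $y(\epsilon)$, feasible for the perturbation $-\epsilon I$, with
$$h(\epsilon)/2\le b^Ty(\epsilon)-v_{\rm P}\le h(\epsilon).$$
The leading exponent $\gamma$ of the middle term lies in $(0,1)$, and $h(\epsilon)=O(\epsilon^\gamma)$.

Let $T$ be given by Proposition 4.7. Replacing $T$ by $\lambda T$ multiplies $c'$ by $\lambda^\gamma$. For large $\lambda$ we obtain $\mathrm{val}_{\rm P}(-\epsilon\lambda T)\ge v_{\rm P}+h(\epsilon)$ for all small $\epsilon$. By Lemma 2.1, the right side is the stated maximum.

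*Exactness.* Apply Lemma 3.3 with $n+1$ in place of $n$ and $L=0$. This gives a pattern with $r=\rho(n+1)$ and $r+s=n$. Now use Items 2 and 3 of Proposition 3.2. $\square$

## 5 Conclusion

For a feasible SDP with a finite optimal value, the failure of strong duality can always be exposed by a direction whose rank is about $\sqrt{2n}$ below full rank. In the worst case no more can be saved. The reason is a triangular count: each row removed by facial reduction can contribute one vector to the range of the perturbation for every later step, and one more for the objective.

For finite nonzero gaps, a curved perturbation can follow these vectors as they turn. This lowers the worst-case rank to $\lfloor(n-1)/2\rfloor$, but following each additional step doubles the degree of the path.

The results for directions are exact. For paths of intermediate degree, Corollary 4.6 leaves an additive error of $O(\log n)$, and we have not studied paths in Case 2.
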